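\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\TF}{\mathsf{TF}}
\newcommand{\Attn}{\mathsf{Attn}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\diag}{diag}

\title{Bypassing the Condition Number: Looped Transformers Generate In-context at the Optimal Rate by Inverse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

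\begin{document}
\maketitle

\begin{abstract}
A looped Transformer applies one attention layer many times, and a basic question is how many loops an in-context task needs. In linear vector generation, the model sees $n$ labeled examples in $\R^d$ and must produce a vector with a prescribed label. Chen, Li, Liang, Shi and Song proved that $T$ loops give relative error $\exp(-T/(2\kappa))$, where $\kappa$ is the condition number of the examples. Chebyshev and Newton-type constructions reduce the dependence on $\kappa$ to $\sqrt{\kappa}$ and $\log \kappa$, and all of these bounds need $n \ge d$. We remove both the condition number and the requirement $n \ge d$, keeping the architecture, the task and the prior unchanged. For every nonzero data matrix, the relative error is at most $2\exp(-\delta T/(7\sqrt{\log(2/\delta)}))$ with probability $1-\delta$. More generally, for data of stable rank at least $r$, we show that $\Theta(1+N)$ loops are necessary and sufficient for relative error $\epsilon$, where
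\begin{align*}
N = \frac{\log(1/\epsilon)}{\log\big(1+\delta^{1/r}\sqrt{r/\log(1/\delta)}\big)}.
\end{align*}
The lower bound covers all weights and step sizes chosen without seeing the labels. For rotation-invariant weights we find the optimal error exactly. If the examples may attend to each other, the answer becomes $\Theta(\log(2+N))$. Our construction runs gradient descent on the regression of the features on the labels, and it shows that vector generation is strictly easier than linear regression.
\end{abstract}

\section{INTRODUCTION}

Large language models built on the Transformer~\cite{vsp17} can solve a new task from a few examples in their prompt~\cite{bmr20}. This ability is called in-context learning (ICL). A standard explanation is that the forward pass runs an optimization algorithm on the examples. One layer of linear attention can take one step of gradient descent~\cite{vnr23,acds23}, and a looped Transformer, which reuses that layer, can take many~\cite{gsr24a}.

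Chen, Li, Liang, Shi and Song~\cite{cll25} studied this mechanism on the \emph{linear vector generation} task. The prompt holds examples $X \in \R^{n\times d}$, labels $y = X\theta^*$ for a uniformly random unit vector $\theta^*$, and a query $\alpha$. The model must output $v$ with $\langle v,\theta^*\rangle \approx \alpha$. Their main theorem gives error at most $|\alpha|\exp(-\frac{T}{2\kappa})$ after $T$ loops, where $\kappa$ is the condition number of $X^\top X$. Relative error $\epsilon$ thus takes $O(\kappa\log(1/\epsilon))$ loops.

Their model estimates $\theta^*$ by least squares, and faster in-context solvers for least squares are known. Chebyshev iteration needs $O(\sqrt\kappa\log(1/\epsilon))$ layers~\cite{gsr24b}. Second-order methods, which rewrite the examples in every layer, need $O(\log\kappa+\log\log(1/\epsilon))$~\cite{fcjs24,gyw24,vvsg24}. For regression, these dependencies on $\kappa$ are optimal in the respective models~\cite{gsr24b}. All of these bounds diverge as $\kappa \to \infty$, and they say nothing in the few-shot regime $n<d$. This leads to the question we study:
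\begin{center}
{\it Does in-context vector generation need well-conditioned examples, and if not, what determines the number of loops?}
\end{center}

We show that conditioning is not needed, and we determine the number of loops up to an absolute constant.

\begin{theorem}[Main result. Informal version of Theorems~\ref{thm:main} and~\ref{thm:optimal}]\label{thm:informal}
Consider the linear looped Transformer and the task of~\cite{cll25}. There are fixed weights with the following property. For all $n,d,T \ge 1$, all $\delta\in(0,1)$ and every $X \neq 0$, suitable positive step sizes, which depend on $X$ only through $\|X\|_F^2/d$, give error at most
\begin{align*}
2|\alpha| \cdot \exp\Big(-\frac{\delta\, T}{7\sqrt{\log(2/\delta)}}\Big)
\end{align*}
with probability at least $1-\delta$ over $\theta^*$. For $\epsilon\le1/2$ and $\delta\le1/16$, the least number of loops that gives error $\epsilon|\alpha|$ with probability $1-\delta$ on all $X$ of stable rank at least $r$ is
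\begin{align*}
\Theta\bigg(1+\frac{\log(1/\epsilon)}{\log\big(1+\delta^{1/r}\sqrt{r/\log(1/\delta)}\big)}\bigg).
\end{align*}
The lower bound holds even if the weights and step sizes are arbitrary functions of $X$.
\end{theorem}

For example, with the best step sizes the error is at most $2|\alpha|(11/12)^T$ with probability $0.9$. This holds for every nonzero $X$ in every dimension, even if $X$ is a single example.

The starting point is the identity $\langle X^\top y,\theta^*\rangle = \|y\|_2^2$. It shows that $v = \alpha X^\top y/\|y\|_2^2$ solves the task exactly, so the model has to invert the scalar $\|y\|_2^2$ and not the matrix $X^\top X$. The number of loops is then governed by the spread of this scalar on a logarithmic scale. A Gaussian dilation inequality shows that the spread is largest for $X$ of rank one in high dimension. A Remez inequality for the measure $\mathrm{d}s/s$ shows that no other choice of weights can do much better.

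\subsection{Our Contributions}
\begin{itemize}
\item We prove an error bound for the model of~\cite{cll25} that does not depend on $\kappa$, $n$ or $d$, and that improves with the stable rank (Theorem~\ref{thm:main}). For constant $\kappa$ and $\delta$ and large $d$, the contraction per loop improves from a constant to $O(d^{-1/2})$.
\item We prove a lower bound that matches in $\epsilon$, $\delta$ and $r$ simultaneously. For rotation-invariant weights, our error bound is exactly optimal for every $T$ and $\delta$ (Theorem~\ref{thm:optimal}).
\item For Gaussian examples, we show that $n = O(\log(2/\delta))$ examples give a constant contraction per loop, for every $\theta^*$ and in every dimension (Corollary~\ref{cor:gaussian}). Earlier bounds need $n\ge d$. Generation is therefore strictly easier than regression, contrary to a remark in~\cite{cll25}.
\item When the examples may attend to each other, as in second-order constructions, we remove the $\log \kappa$ term and again prove a matching lower bound (Theorem~\ref{thm:optimal}).
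\end{itemize}

\subsection{Roadmap}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:pre} sets up the task and the model. Section~\ref{sec:construction} computes the output of our Transformer and states the main theorems. Section~\ref{sec:error} proves the estimates behind the upper bounds, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:numerical} evaluates the rates numerically, and Section~\ref{sec:conclusion} concludes.

\section{RELATED WORK}\label{sec:related}

We review the work closest to ours and identify the classical ideas that we use.

\subsection{In-context Learning}
Linear regression became a test case for ICL with~\cite{gtlv22}, and its connection with gradient descent was developed in~\cite{asa23,vnr23,acds23}. Newton-type constructions appear in~\cite{fcjs24,gyw24}. Vladymyrov et al.~\cite{vvsg24} prove a second-order rate for the GD$^{++}$ method of~\cite{vnr23}. They also study attention scores formed from the labels, as a way to adapt to noise, and our weights belong to their diagonal family. Gatmiry et al.~\cite{gsr24b} implement Chebyshev iteration and prove depth lower bounds by viewing the output as a polynomial in the scale of the prompt. We use the same polynomial viewpoint. The difference is that we must bound the probability that the error is large, and not only its maximum.

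\subsection{Looped Transformer}
Weight sharing across depth goes back to~\cite{dgv19}, and its use for ICL is studied in~\cite{ylnp24,gsr24a,cll25}. See~\cite{li26} for a recent survey. Recent papers obtain momentum methods for in-context regression from connections between loops~\cite{ccxd26} or from chain of thought~\cite{cc26}. To our knowledge, no earlier construction solves vector generation at a rate independent of the condition number.

\subsection{Inverse Regression and Polynomial Acceleration}
Regressing features on labels is a classical method for calibration~\cite{k67} and for dimension reduction~\cite{l91}. Chebyshev step sizes are due to Young~\cite{y53}, and tuning a polynomial method to a distribution of instances is the subject of average-case acceleration~\cite{ps20}. We use the S-inequality of Lata{\l}a and Oleszkiewicz~\cite{lo99}. The case we need, that of ellipsoids, goes back to Kwapie\'n and Sawa~\cite{ks93}. Lemma~\ref{lem:remez} adapts the interpolation proof of the Remez inequality, as given by Bojanov~\cite{b93}, to the measure $\mathrm{d}s/s$.

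\section{PRELIMINARY}\label{sec:pre}

Section~\ref{sec:pre:notation} fixes notation. Sections~\ref{sec:pre:task} and~\ref{sec:pre:model} recall the task and the model of~\cite{cll25}. Section~\ref{sec:pre:cheb} introduces the quantities in our bounds.

\subsection{Notations}\label{sec:pre:notation}
Logarithms are natural unless a base is shown. We write $\circ$ for the entrywise product, $\|X\|$ for the spectral norm and $\|X\|_F$ for the Frobenius norm. The extreme eigenvalues of $X^\top X$ are $\lambda_{\min}$ and $\lambda_{\max}$, and $\kappa := \lambda_{\max}/\lambda_{\min} \in [1,\infty]$. The stable rank of $X\neq 0$ is $\sr(X) := \|X\|_F^2/\|X\|^2$. It satisfies $\sr(X) \ge \max\{1,d/\kappa\}$. We write $\chi^2_k$ for a chi-square variable with $k$ degrees of freedom, and $C_T$ for the Chebyshev polynomial of the first kind of degree $T$.

\subsection{In-context Learning}\label{sec:pre:task}

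\begin{definition}[Linear vector generation~\cite{cll25}]\label{def:task}
A \emph{design} is a nonzero matrix $X\in\R^{n\times d}$. Let $\theta^*$ be uniform on the unit sphere of $\R^d$, let $y := X\theta^*$, and fix a query $\alpha\neq0$. The input of the model and the relative error of an output $v\in\R^d$ are
\begin{align*}
Z^{(0)} := \begin{bmatrix} X & y\\ \mathbf{0}_{1\times d} & \alpha\end{bmatrix},
\qquad
\err(v) := \frac{|\langle v,\theta^*\rangle-\alpha|}{|\alpha|}.
\end{align*}
\end{definition}

Unlike~\cite{cll25}, we assume neither that $n>d$ nor that $X^\top X$ is invertible.

\subsection{Linear Looped Transformer}\label{sec:pre:model}

\begin{definition}[Linear looped Transformer~\cite{cll25}]\label{def:model}
Given weights $Q,P\in\R^{(d+1)\times(d+1)}$, let
\begin{align*}
\Attn(Z;Q,P) := (M\circ(ZQZ^\top))ZP,
\qquad
M := \begin{bmatrix}\mathbf{0}_{n\times n} & \mathbf{0}_{n\times1}\\ \mathbf{1}_{1\times n} & 0\end{bmatrix}.
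\end{align*}
Given $T\ge1$ and step sizes $\eta^{(0)},\dots,\eta^{(T-1)}>0$, let
\begin{align*}
Z^{(t+1)} := Z^{(t)}-\eta^{(t)}\Attn(Z^{(t)};Q,P).
\end{align*}
We write the last row of $Z^{(t)}$ as $(q^{(t)\top},u^{(t)})$ with $q^{(t)}\in\R^d$. The output is $\TF := -q^{(T)}$.
\end{definition}

We use the mask $M$ unless we say otherwise. To compare with second-order methods we also consider the \emph{prefix mask} $M_{\rm pre} := [\,\mathbf{1}_{(n+1)\times n}\ \ \mathbf{0}_{(n+1)\times1}\,]$, under which every token attends to all examples, as in~\cite{acds23,vvsg24}.

The step size in~\cite{cll25} is $1/\lambda_{\max}$, which depends on $X$ but not on $y$. We keep this restriction.

\begin{definition}[Loop complexity]\label{def:complexity}
A map $v:\R^n\to\R^d$ \emph{$(\epsilon,\delta)$-solves} a design $X$ if $\Pr_{\theta^*}[\err(v(y))\le\epsilon]\ge1-\delta$. We say that $T$ loops $(\epsilon,\delta)$-solve $X$ if the map $y\mapsto\TF$ does so for some weights and step sizes. These parameters may depend on $X$, but not on $y$.

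Let $T^*(\epsilon,\delta,r)$ be the least $T\ge1$ such that $T$ loops $(\epsilon,\delta)$-solve every design, of any size, with $\sr(X)\ge r$. Define $T^*_{\rm pre}(\epsilon,\delta,r)$ in the same way for the prefix mask.
\end{definition}

We call the weights \emph{rotation-invariant} if each of $Q$ and $P$ has the form $\diag(cI_d,c')$ with $c,c'\in\R$. The weights of~\cite{cll25} are of this kind, and so are ours.

\subsection{Chebyshev Steps and the Typical Condition Number}\label{sec:pre:cheb}

\begin{definition}
For $K\ge1$ let $\rho(K) := \frac{\sqrt K-1}{\sqrt K+1}$. Let $E_T(K) := 1/C_T(\frac{K+1}{K-1})$ for $K>1$, and $E_T(1):=0$.
\end{definition}

\begin{fact}[Folklore]\label{fac:cheb}
The function $E_T$ is continuous and strictly increasing, with values in $[0,1)$. Moreover,
\begin{enumerate}
\item $\rho(K)^T\le E_T(K)\le2\rho(K)^T\le 2e^{-2T/\sqrt K}$;
\item $(1-1/K)^{2T^2}\le E_T(K)\le e^{-2T/K}$.
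\end{enumerate}
\end{fact}
\begin{proof}
The identity $C_T(\cosh\phi)=\cosh(T\phi)$ gives $E_T=2\rho^T/(1+\rho^{2T})$. Together with $\frac{1-z}{1+z}\le e^{-2z}$ for $z\in[0,1]$, this proves the first sentence and Part 1. For $\phi\ge0$, the derivative of $\log\cosh(T\phi)$ lies between $T\tanh\phi$ and $T^2\tanh\phi$. Hence $z^T\le C_T(z)\le z^{T^2}$ for $z\ge1$. Part 2 now follows from $(1-1/K)^2\le\frac{K-1}{K+1}\le e^{-2/K}$.
\end{proof}

\begin{lemma}[Chebyshev steps~\cite{y53}]\label{lem:young}
For $0<a\le b$, define the \emph{Chebyshev steps of $[a,b]$} by
\begin{align*}
\eta^{(t)} := \Big(\frac{a+b}{2}+\frac{b-a}{2}\cos\frac{(2t+1)\pi}{2T}\Big)^{-1}\in[1/b,1/a],\qquad 0\le t<T.
\end{align*}
Then $|\prod_{t<T}(1-\eta^{(t)}s)|\le E_T(b/a)$ for all $s\in[a,b]$.
\end{lemma}
\begin{proof}
The case $a=b$ is immediate. Otherwise the product equals $E_T(b/a)\cdot C_T(\frac{a+b-2s}{b-a})$, because both polynomials have the same $T$ roots and equal $1$ at $s=0$. Finally, $|C_T|\le1$ on $[-1,1]$.
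\end{proof}

As $\theta^*$ ranges over the sphere, $\|y\|_2^2$ ranges over $[\lambda_{\min},\lambda_{\max}]$, and $\kappa$ is the ratio of these endpoints. We only ask for an interval that contains $\|y\|_2^2$ for most $\theta^*$.

\begin{definition}[Typical condition number]\label{def:typical}
Let $\delta\in(0,1)$, and let $W$ be an almost surely positive random variable. A \emph{$\delta$-window} of $W$ is an interval $[a,b]\subset(0,\infty)$ with $\Pr[W\in[a,b]]\ge1-\delta$. Let $\K_\delta(W)$ be the infimum of the ratio $b/a$ over all $\delta$-windows. We define
\begin{align*}
\kappa_\delta(X) := \K_\delta(\|X\theta^*\|_2^2),
\qquad
K_{k,\delta} := \K_\delta(\chi^2_k),
\qquad
\beta(r,\delta) := \delta^{1/r}\sqrt{\frac{r}{\log(1/\delta)}}.
\end{align*}
\end{definition}

\begin{lemma}\label{lem:compact}
The infimum defining $\K_\delta(W)$ is attained. If positive random variables $W_j$ converge to $W$ in distribution, then $\K_\delta(W)\le\liminf_j\K_\delta(W_j)$.
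\end{lemma}
\begin{proof}
Let $[a_j,b_j]$ be $\delta$-windows of $W_j$ with $b_j/a_j\to K<\infty$. For both claims it suffices to find a $\delta$-window of $W$ with ratio $K$ (take $W_j=W$ for the first).

Choose a compact interval $J\subset(0,\infty)$ whose interior contains $W$ with probability greater than $\delta$. For large $j$ we have $\Pr[W_j\in J]>\delta$, so $[a_j,b_j]$ meets $J$. The ratios are bounded, so along a subsequence $a_j\to a>0$ and $b_j\to b=Ka$. The portmanteau theorem gives $\Pr[a-\gamma\le W\le b+\gamma]\ge1-\delta$ for every $\gamma>0$. Let $\gamma\to0$.
\end{proof}

\section{INVERSE REGRESSION IN LOOPED TRANSFORMER}\label{sec:construction}

We first compute one layer, then the whole loop, and then state the main theorems. Our weights are
\begin{align}\label{eq:weights}
Q := \diag(\mathbf{0}_{d\times d},1),\qquad P := I_{d+1},
\end{align}
so the attention score of two tokens is the product of their labels.

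\begin{lemma}[Single layer output]\label{lem:layer}
Let $Q,P$ be as in Eq.~\eqref{eq:weights}. For all $q\in\R^d$ and $u\in\R$,
\begin{align*}
\Attn\Big(\begin{bmatrix}X&y\\ q^\top&u\end{bmatrix};Q,P\Big)
=\begin{bmatrix}\mathbf{0}_{n\times d}&\mathbf{0}_{n\times1}\\ u\,y^\top X& u\|y\|_2^2\end{bmatrix}.
\end{align*}
\end{lemma}
\begin{proof}
Writing $Z$ for the argument, we have
\begin{align*}
\Attn(Z;Q,P)
=\Big(M\circ\begin{bmatrix}yy^\top&uy\\ uy^\top&u^2\end{bmatrix}\Big)Z
=\begin{bmatrix}\mathbf{0}_{n\times n}&\mathbf{0}_{n\times1}\\ uy^\top&0\end{bmatrix}\begin{bmatrix}X&y\\ q^\top&u\end{bmatrix},
\end{align*}
where the first step uses Eq.~\eqref{eq:weights} and the second step applies the mask. Multiplying out gives the claim.
\end{proof}

Over many loops, the label entry of the query token records the current error exactly.

\begin{theorem}[Looped output]\label{thm:output}
Let $Q,P$ be as in Eq.~\eqref{eq:weights}. For every $X$, every $\theta^*$ and all step sizes,
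\begin{align*}
\alpha-\langle\TF,\theta^*\rangle=u^{(T)}=\alpha\prod_{t<T}(1-\eta^{(t)}\|y\|_2^2).
\end{align*}
Moreover, $\TF=\alpha w^{(T)}$, where $w^{(t)}$ are the gradient descent iterates, with $w^{(0)}=\mathbf{0}_d$ and the same step sizes, for the inverse regression loss $\ell(w):=\frac12\|X-yw^\top\|_F^2$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:layer}, the first $n$ rows never change, and
\begin{align*}
q^{(t+1)}=q^{(t)}-\eta^{(t)}u^{(t)}X^\top y,\qquad u^{(t+1)}=(1-\eta^{(t)}\|y\|_2^2)\,u^{(t)}.
\end{align*}
This gives the product formula for $u^{(T)}$. Next,
\begin{align*}
\langle q^{(t+1)}-q^{(t)},\theta^*\rangle=-\eta^{(t)}u^{(t)}\langle y,X\theta^*\rangle=-\eta^{(t)}u^{(t)}\|y\|_2^2=u^{(t+1)}-u^{(t)},
\end{align*}
where the first and third steps use the two recursions, and the second step uses $y=X\theta^*$. Summing over $t$ gives $\langle q^{(T)},\theta^*\rangle=u^{(T)}-\alpha$, which is the first equality.

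Finally, $\nabla\ell(w)=\|y\|_2^2w-X^\top y$, so step $t$ of gradient descent multiplies the gradient by $1-\eta^{(t)}\|y\|_2^2$. Hence $\alpha\nabla\ell(w^{(t)})=-u^{(t)}X^\top y$. The sequences $\alpha w^{(t)}$ and $-q^{(t)}$ thus have the same increments, and both start at zero.
\end{proof}

We can now state our main result. The estimates on $\kappa_\delta(X)$ are proved in Section~\ref{sec:error}.

\begin{theorem}[Main result. Formal version of the upper bound in Theorem~\ref{thm:informal}]\label{thm:main}
Let $n,d,T\ge1$, let $\delta\in(0,1)$, and let $X\in\R^{n\times d}$ be any design. Use the weights in Eq.~\eqref{eq:weights}. There are positive step sizes, depending only on $T$, $\delta$ and the eigenvalues of $X^\top X$, such that with probability at least $1-\delta$,
\begin{align*}
|\langle\TF,\theta^*\rangle-\alpha|\le|\alpha|\cdot E_T(\kappa_\delta(X))\le2|\alpha|\cdot\exp\Big(-\frac{2T}{\sqrt{\kappa_\delta(X)}}\Big).
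\end{align*}
Furthermore, the following hold.
\begin{enumerate}
\item $\kappa_\delta(X)\le\kappa$.
\item $\kappa_\delta(X)\le K_{1,\delta}$. This constant depends only on $\delta$, and $K_{1,\delta}\sim\frac4\pi\delta^{-2}\log(1/\delta)$ as $\delta\to0$.
\item For every real $r\in[1,\sr(X)]$,
\begin{align*}
E_T(\kappa_\delta(X))\le2\big(1+\beta(r,\delta/2)/3\big)^{-T}.
\end{align*}
For given $r$, the right side is also achieved, with probability at least $1-\delta$, by explicit step sizes that depend on $X$ only through $\|X\|_F^2/d$.
\end{enumerate}
\end{theorem}
\begin{proof}
The law of $\|y\|_2^2$ depends only on the eigenvalues of $X^\top X$. By Lemma~\ref{lem:compact}, it has a $\delta$-window of ratio $\kappa_\delta(X)$. Use the Chebyshev steps of this window. The error bound then follows from Theorem~\ref{thm:output}, Lemma~\ref{lem:young} and Fact~\ref{fac:cheb}.

Part 1 holds because $\|y\|_2^2\in[\lambda_{\min},\lambda_{\max}]$. Part 2 is Lemma~\ref{lem:universal}. Part 3 follows from Fact~\ref{fac:cheb} and Lemmas~\ref{lem:mgf} and~\ref{lem:window}, which supply the explicit window $\frac{\|X\|_F^2}{d}\cdot[t_-,t_+]$.
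\end{proof}

The first bound of Theorem~\ref{thm:informal} is Part 3 with $r=1$. Indeed, $z:=\beta(1,\delta/2)/3=\delta/(6\sqrt{\log(2/\delta)})$ is at most $1/4$, so $\log(1+z)\ge z-z^2/2\ge6z/7$. In the well-conditioned regime $d/\kappa\ge\log(2/\delta)$, Part 3 with $r=\sr(X)$ gives relative error at most $2(81\kappa\log(2/\delta)/d)^{T/2}$.

The next theorem says that these bounds cannot be improved. We prove it in Section~\ref{sec:lower:main}.

\begin{theorem}[Optimality]\label{thm:optimal}
Let $r\ge1$ be an integer, $\epsilon\in(0,1/2]$ and $\delta\in(0,1/16]$. Put $N:=\log(1/\epsilon)/\log(1+\beta(r,\delta))$. Then
\begin{enumerate}
\item $\max\{1,N/91\}\le T^*(\epsilon,\delta,r)\le\lceil18N\rceil$;
\item $T^*_{\rm pre}(\epsilon,\delta,r)=\Theta(\log(2+N))$, with absolute constants.
\end{enumerate}
Moreover, for every $T\ge1$ and every $\delta\in(0,1)$,
\begin{enumerate}
\setcounter{enumi}{2}
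\item the smallest $\epsilon$ for which $T$ loops with rotation-invariant weights $(\epsilon,\delta)$-solve every design is exactly $E_T(K_{1,\delta})$.
\end{enumerate}
\end{theorem}

For Gaussian examples, the step sizes can be fixed in advance and $\theta^*$ need not be random.

\begin{corollary}[Gaussian examples]\label{cor:gaussian}
Let $X$ have independent $\N(0,1)$ entries, and let $\theta^*$ be any fixed unit vector. With the weights in Eq.~\eqref{eq:weights} and step sizes depending only on $(n,T,\delta)$, with probability at least $1-\delta$ over $X$,
\begin{align*}
\err(\TF)\le E_T(K_{n,\delta})\le2\big(1+\beta(n,\delta/2)/3\big)^{-T}.
\end{align*}
If $n\ge\log(2/\delta)$, this is at most $2(1+\frac19\sqrt{n/\log(2/\delta)})^{-T}$. No rotation-invariant weights guarantee an error smaller than $E_T(K_{n,\delta})$, with this probability, for all $d$ and $\theta^*$.
\end{corollary}
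\begin{proof}
Here $\|y\|_2^2$ has the law of $\chi_n^2$. Use the Chebyshev steps of its best $\delta$-window, and apply Lemma~\ref{lem:window} to $\chi_n^2/n$ with $r=n$. If $n\ge\log(2/\delta)$, then $(\delta/2)^{1/n}\ge1/e>1/3$. For the last claim, average the guarantee over a uniform $\theta^*$. By Fubini's theorem, some design of rank $n$ is solved in each dimension $d\ge n$. Now apply Part 2 of Theorem~\ref{thm:poly_lower} with Lemma~\ref{lem:degree}.
\end{proof}

\begin{remark}[Generation is easier than regression]
Given $(X,y)$, the component of a uniform $\theta^*$ in $\ker X$ has mean zero. Every estimator $\widehat\theta$ therefore has $\E\|\widehat\theta-\theta^*\|_2^2\ge1-n/d$. So for $n\ll d$ regression is impossible, while the generation error decays exponentially in $T$. If the step size could depend on the labels, $\eta^{(0)}=1/\|y\|_2^2$ would even give zero error in one loop. This moves the division outside the model, and Definition~\ref{def:complexity} excludes it.
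\end{remark}

\begin{remark}[Guarantees for every $\theta^*$]\label{rem:safe}
The error in Theorem~\ref{thm:main} can be large on the event of probability $\delta$. This can be avoided by a different window. If $\kappa<\infty$, the window $[\lambda_{\min},\lambda_{\max}]$ gives $\err(\TF)\le E_T(\kappa)$ for every $\theta^*$.

One can also use $[a,\lambda_{\max}]$ with $a:=\max\{\lambda_{\min},t_-\|X\|_F^2/d\}$, where $t_-$ is from Lemma~\ref{lem:window} with $r=1$. Inside this window the relative error is at most $E_T(\kappa)\le e^{-2T/\kappa}$. Below it, every factor in Theorem~\ref{thm:output} lies in $[0,1-1/\kappa]$. So this one schedule gives $\err(\TF)\le e^{-T/\kappa}$ for every $\theta^*$, which is the square of the bound in~\cite{cll25}. It also gives the $\kappa$-free bound $E_T(d/t_-)$ with probability $1-\delta$.
\end{remark}

\paragraph{Comparison with Previous Works.}
The result that we improve reads as follows in our notation.

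\begin{theorem}[Theorem 4.5 in~\cite{cll25}]
Let $X^\top X$ be invertible, $Q=I_{d+1}$, $P=\diag(I_d,0)$ and $\eta^{(t)}=1/\lambda_{\max}$. Then $\err(\TF)\le\exp(-\frac{T}{2\kappa})$.
\end{theorem}

Since $E_T(\kappa_\delta(X))\le E_T(\kappa)\le e^{-2T/\kappa}$, our bound is smaller for every $T$ and every invertible $X^\top X$. Table~\ref{tab:compare} also lists the best regression solvers. They are the natural competitors, since an estimate $\widehat\theta$ yields the output $\alpha\widehat\theta$. Their guarantees hold for every $\theta^*$ and recover it, whereas ours hold with probability $1-\delta$ and do not. Their outputs are linear in $y$, and Corollary~\ref{cor:linear} shows that no such method satisfies Theorem~\ref{thm:main}, at any depth. So the improvement cannot be obtained by an average-case analysis of the earlier constructions.

\begin{table}[!ht]
\centering
\caption{Layers or loops sufficient for relative error $\epsilon$. Our rows are for a fixed $\delta$.}
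\label{tab:compare}
\begin{tabular}{l|c|c|c}
\hline
\textbf{Method} & \textbf{Features updated} & \textbf{Design} & \textbf{Layers or loops}\\
\hline
Gradient descent~\cite{cll25} & no & rank $d$ & $O(\kappa\log(1/\epsilon))$\\
Chebyshev iteration~\cite{gsr24b} & no & rank $d$ & $O(\sqrt\kappa\log(1/\epsilon))$\\
This paper, mask $M$ & no & any & $O(\log(1/\epsilon))$\\
\hline
Second order~\cite{fcjs24,gyw24,vvsg24} & yes & rank $d$ & $O(\log\kappa+\log\log(1/\epsilon))$\\
This paper, mask $M_{\rm pre}$ & yes & any & $O(\log\log(1/\epsilon))$\\
\hline
\end{tabular}
\end{table}

\section{ERROR CONVERGENCE}\label{sec:error}

Section~\ref{sec:error:spread} bounds the typical condition number. Section~\ref{sec:error:prefix} gives the faster construction for the prefix mask.

\subsection{Typical Condition Number Analysis}\label{sec:error:spread}

Throughout, we write $g\sim\N(0,I_d)$ as $g=R\theta^*$, where $R=\|g\|_2$ is independent of $\theta^*$ and $\E R^2=d$. The sharp universal bound rests on the following theorem.

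\begin{lemma}[S-inequality, Theorem 1 in~\cite{lo99}]\label{lem:S}
Let $\mu$ be the standard Gaussian measure on $\R^d$. Let $A$ be closed, convex and symmetric about the origin, and let $S=\{z\in\R^d:|z_1|\le c\}$ satisfy $\mu(S)=\mu(A)$. Then $\mu(tA)\ge\mu(tS)$ for all $t\ge1$.
\end{lemma}

\begin{lemma}[Universal bound]\label{lem:universal}
Every design satisfies $\kappa_\delta(X)\le K_{1,\delta}$. As $\delta\to0$, we have $K_{1,\delta}\sim\frac4\pi\delta^{-2}\log(1/\delta)$.
\end{lemma}
\begin{proof}
Let $K:=K_{1,\delta}$, and let $[a,Ka]$ be a $\delta$-window of $g_1^2$. The variable $\|Xg\|_2^2$ is almost surely positive and has no atoms. So there is $a'>0$ with $\Pr[\|Xg\|_2^2\le a']=\Pr[g_1^2\le a]$. Then
\begin{align*}
\Pr[a'\le\|Xg\|_2^2\le Ka']
= &~\Pr[\|Xg\|_2^2\le Ka']-\Pr[g_1^2\le a]\\
\ge &~\Pr[g_1^2\le Ka]-\Pr[g_1^2\le a]\\
\ge &~1-\delta,
\end{align*}
where the first step uses the choice of $a'$, the second step is Lemma~\ref{lem:S} with $A=\{z:\|Xz\|_2^2\le a'\}$ and $t=\sqrt K$, and the last step uses the choice of $a$.

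Now $\|Xg\|_2^2=R^2\|X\theta^*\|_2^2$, with $R$ independent of $\theta^*$. So for some value $R_0>0$ of $R$, the interval $[a'/R_0^2,Ka'/R_0^2]$ is a $\delta$-window of $\|X\theta^*\|_2^2$. This proves the first claim.

For the second, recall that $\Pr[g_1^2<a]\sim\sqrt{2a/\pi}$ as $a\to0$, and $\log\Pr[g_1^2>b]\sim-b/2$ as $b\to\infty$. Each tail of a $\delta$-window $[a,b]$ has probability at most $\delta$. Hence $a\le(1+o(1))\pi\delta^2/2$ and $b\ge(2-o(1))\log(1/\delta)$. Both bounds are attained asymptotically by giving probability $\delta/\log(1/\delta)$ to the upper tail and the rest of $\delta$ to the lower tail.
\end{proof}

To use the stable rank, we compare moment generating functions and apply the standard Chernoff argument.

\begin{lemma}\label{lem:mgf}
Let $1\le r\le\sr(X)$ and $W:=d\|X\theta^*\|_2^2/\|X\|_F^2$. Then
\begin{align}\label{eq:mgf}
\E e^{\tau W}\le(1-2\tau/r)^{-r/2}\qquad\text{for all real }\tau<r/2.
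\end{align}
\end{lemma}
\begin{proof}
Let $\nu_1,\dots,\nu_d$ be the eigenvalues of $X^\top X/\|X\|_F^2$. They lie in $[0,1/r]$ and sum to $1$. Since $W=\E[\|Xg\|_2^2/\|X\|_F^2\mid\theta^*]$, we have
\begin{align*}
\log\E e^{\tau W}\le\log\E e^{\tau\|Xg\|_2^2/\|X\|_F^2}=-\frac12\sum_{i=1}^d\log(1-2\tau\nu_i)\le-\frac12\sum_{i=1}^dr\nu_i\log(1-2\tau/r),
\end{align*}
where the first step is Jensen's inequality and the second step diagonalizes $X^\top X$. The third step holds because $\nu\mapsto-\log(1-2\tau\nu)$ is convex on $[0,1/r]$ and vanishes at $0$.
\end{proof}

\begin{lemma}[Explicit window]\label{lem:window}
Let $W>0$ satisfy Eq.~\eqref{eq:mgf}, and let $\delta\in(0,1)$. Put
\begin{align*}
x:=\frac{\log(2/\delta)}{r},\qquad h:=\min\{\sqrt x,1/2\},\qquad t_-:=e^{-2(x+h)},\qquad t_+:=(1+\sqrt{2x})^2.
\end{align*}
Then $[t_-,t_+]$ is a $\delta$-window of $W$, and $\rho(t_+/t_-)\le(1+\beta(r,\delta/2)/3)^{-1}$.
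\end{lemma}
\begin{proof}
Let $I(t):=t-1-\log t$. Markov's inequality with $\tau=\frac r2(1-1/t)$ bounds $\Pr[W\ge t]$ for $t>1$, and $\Pr[W\le t]$ for $t<1$, by $e^{-rI(t)/2}$. Since $e^{-rx}=\delta/2$, the first claim follows once we show $I(t_\pm)\ge2x$.

We have $I(t_+)=2x+2(\sqrt{2x}-\log(1+\sqrt{2x}))\ge2x$. The inequality $I(t_-)\ge2x$ is equivalent to $e^{-2(x+h)}\ge1-2h$. This is clear if $h=1/2$. Otherwise $x=h^2$, and it follows from $\log(1-2h)\le-2h-2h^2$.

For the second claim,
\begin{align*}
\sqrt{t_+/t_-}-1=e^{x+h}\big(\sqrt{2x}+1-e^{-(x+h)}\big)\le e^{x+1/2}(\sqrt2+2)\sqrt x\le\frac{6}{\beta(r,\delta/2)},
\end{align*}
where the second step uses $1-e^{-(x+h)}\le\min\{1,x+\sqrt x\}\le2\sqrt x$, and the third step uses $\beta(r,\delta/2)=e^{-x}/\sqrt x$. Now apply $1/\rho(K)=1+2/(\sqrt K-1)$.
\end{proof}

\subsection{Convergence under the Prefix Mask}\label{sec:error:prefix}

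When the examples are updated too, one shared layer can run a scalar Newton--Schulz iteration. This is the mechanism of GD$^{++}$~\cite{vnr23,vvsg24} with the roles of features and labels exchanged.

\begin{lemma}\label{lem:prefix}
Use the prefix mask with $Q=\diag(\mathbf{0}_{d\times d},1)$, $P=\diag(I_d,1/3)$ and $\eta^{(t)}=(9/4)^t/b$, where $b>0$. If $\|y\|_2^2\le b$, then
\begin{align*}
\err(\TF)\le(1-\|y\|_2^2/b)^{2^T-1}.
\end{align*}
\end{lemma}
\begin{proof}
Write the first $n$ rows of $Z^{(t)}$ as $[X^{(t)}\ y^{(t)}]$, and let $s_t:=\eta^{(t)}\|y^{(t)}\|_2^2$. The computation of Lemma~\ref{lem:layer} now applies to every row, and it gives
\begin{align*}
X^{(t+1)}&=X^{(t)}-\eta^{(t)}y^{(t)}y^{(t)\top}X^{(t)}, & y^{(t+1)}&=(1-s_t/3)\,y^{(t)},\\
q^{(t+1)}&=q^{(t)}-\eta^{(t)}u^{(t)}X^{(t)\top}y^{(t)}, & u^{(t+1)}&=(1-s_t/3)\,u^{(t)}.
\end{align*}
Let $c_t:=\prod_{j<t}(1-s_j/3)$ and $\pi_t:=\prod_{j<t}(1-s_j)$. Then $y^{(t)}=c_ty$, $u^{(t)}=c_t\alpha$ and $s_t=\eta^{(t)}c_t^2\|y\|_2^2$. We claim that
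\begin{align*}
X^{(t)}\theta^*=\pi_ty\qquad\text{and}\qquad\alpha+\langle q^{(t)},\theta^*\rangle=\pi_t\alpha.
\end{align*}
Both identities hold at $t=0$. If they hold at $t$, the next loop subtracts $\eta^{(t)}c_t^2\|y\|_2^2\pi_ty=s_t\pi_ty$ from the first left side, and $s_t\pi_t\alpha$ from the second. This proves the claim by induction, and so $\err(\TF)=|\pi_T|$.

The choice of step sizes gives $s_{t+1}=s_t(3-s_t)^2/4$, that is,
\begin{align*}
1-s_{t+1}=(1-s_t)^2(1-s_t/4).
\end{align*}
Since $s_0=\|y\|_2^2/b\in[0,1]$, induction gives $0\le1-s_t\le(1-s_0)^{2^t}$. Multiplying over $t<T$ completes the proof.
\end{proof}

\section{LOWER BOUND}\label{sec:lower}

The output of the model is a polynomial in the labels. Section~\ref{sec:lower:poly} bounds its degree and shows that a polynomial in one variable cannot beat the best window. Section~\ref{sec:lower:main} reduces to one variable and proves Theorem~\ref{thm:optimal}.

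\subsection{Polynomial Analysis}\label{sec:lower:poly}

\begin{lemma}\label{lem:degree}
Fix $X$, $\alpha$, the weights, and any real step sizes. The map $y\mapsto\TF$ is a polynomial of degree at most $2T$ under the mask $M$, and at most $3^T$ under the prefix mask. Under $M$ with rotation-invariant weights, it is odd and takes values in the row space of $X$.
\end{lemma}
\begin{proof}
Under $M$, the first $n$ rows are fixed. Loop $t$ multiplies the last row on the right by $I_{d+1}-\eta^{(t)}Q[X\ y]^\top[X\ y]P$, whose entries have degree at most $2$ in $y$. Under the prefix mask, each loop is a cubic map of $Z$. This proves the degree bounds.

For $Q=\diag(c_1I_d,c_2)$ and $P=\diag(c_3I_d,c_4)$, a loop under $M$ with step size $\eta$ maps $(q,u)$ to
\begin{align*}
\big(q-\eta c_3(c_1X^\top Xq+c_2uX^\top y),\ \ u-\eta c_4(c_1y^\top Xq+c_2u\|y\|_2^2)\big).
\end{align*}
By induction, $q$ is odd in $y$ and lies in the row space of $X$, and $u$ is even in $y$.
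\end{proof}

The same proof applies when the weights change from loop to loop or there are several heads. Our lower bounds therefore cover those models as well.

\begin{lemma}[Remez inequality for $\mathrm{d}s/s$]\label{lem:remez}
Let $S\subset(0,\infty)$ be compact with $\int_S\mathrm{d}s/s=\log K>0$. Let $m\ge1$, and let $p$ be a real polynomial of degree at most $m$ with $p(0)=1$. Then $\max_S|p|\ge E_m(K)$.
\end{lemma}
\begin{proof}
Let $c(z):=C_m(\frac{K+1-2z}{K-1})$, and let $1=z_0<\dots<z_m=K$ be its extremal points in $[1,K]$, so that $c(z_i)=(-1)^i$. The function $F(z):=\int_{S\cap(0,z]}\mathrm{d}s/s$ is continuous, nondecreasing, and constant on the gaps of $S$. Hence it maps $S$ onto $[0,\log K]$. Choose $s_i\in S$ with $F(s_i)=\log z_i$.

For $i<j$ we have $s_i<s_j$ and $\log(s_j/s_i)\ge F(s_j)-F(s_i)=\log(z_j/z_i)$. It follows that $|1-s_i/s_j|\ge|1-z_i/z_j|$ for all $i\neq j$. Therefore
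\begin{align*}
1= &~\sum_{i=0}^mp(s_i)\prod_{j\neq i}\frac{1}{1-s_i/s_j}\\
\le &~\max_S|p|\cdot\sum_{i=0}^m\prod_{j\neq i}\frac{1}{|1-z_i/z_j|}\\
= &~\max_S|p|\cdot\sum_{i=0}^mc(z_i)\prod_{j\neq i}\frac{1}{1-z_i/z_j}\\
= &~\max_S|p|\cdot c(0),
\end{align*}
where the first and last steps are Lagrange interpolation at $0$, the second step uses the comparison above, and the third step holds because the $i$-th product has exactly $i$ negative factors. Finally, $c(0)=1/E_m(K)$.
\end{proof}

\begin{lemma}[Windows are optimal]\label{lem:one_dim}
Let $W>0$ be such that $\log W$ has a log-concave density, and let $\epsilon,\delta\in(0,1)$. Suppose that $p$ has degree at most $m$, $p(0)=1$, and $\Pr[|p(W)|\le\epsilon]\ge1-\delta$. Then $\epsilon\ge E_m(\K_\delta(W))$.
\end{lemma}
\begin{proof}
The set $S:=\{s>0:|p(s)|\le\epsilon\}$ has positive Lebesgue measure. Since $p(0)=1>\epsilon$, the polynomial $p$ is not constant and $S$ is a compact subset of $(0,\infty)$. Define $K$ by $\int_S\mathrm{d}s/s=\log K$. Lemma~\ref{lem:remez} gives $\epsilon\ge E_m(K)$, so it remains to show that $\K_\delta(W)\le K$.

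Let $f$ be the density of $\log W$. Its superlevel sets are nested intervals. So there are a level $c\ge0$ and a closed interval $J$ of length $\log K$ such that $f\ge c$ almost everywhere on $J$, and $f\le c$ almost everywhere off $J$. The set $S':=\{\log s:s\in S\}$ also has measure $\log K$, so $J\setminus S'$ and $S'\setminus J$ have equal measure. Hence $\int_Jf\ge\int_{S'}f\ge1-\delta$. Exponentiating $J$ gives a $\delta$-window of ratio $K$.
\end{proof}

We also need to know that chi-square variables have no short windows.

\begin{lemma}\label{lem:chi_lower}
For every integer $k\ge1$ and $\delta\in(0,1/4]$, we have $\rho(K_{k,\delta})\ge(1+16\beta(k,\delta))^{-1}$.
\end{lemma}
\begin{proof}
Let $[a,b]$ be a $\delta$-window of $\chi^2_k$ with ratio $K:=K_{k,\delta}$. Put $x:=\log(1/\delta)/k$ and $\psi:=\sqrt x\,e^x=1/\beta(k,\delta)$. We must show that $\sqrt K-1\ge\psi/8$. We use twice that $2\delta\le\sqrt\delta=e^{-kx/2}$.

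\emph{A bound for small $x$.} Let $f_1$ and $f_2$ be the densities of $\chi_k^2$ and $K\chi_k^2$, and write $\sqrt K=e^z$. Then
\begin{align*}
e^{-kz^2/4}\le(\cosh z)^{-k/2}=\int_0^\infty\sqrt{f_1f_2}\le\sqrt{\Pr[\chi_k^2<a]}+\sqrt{\Pr[\chi_k^2>b]}\le\sqrt{2\delta},
\end{align*}
where the first step uses $\cosh z\le e^{z^2/2}$, the second step evaluates a gamma integral, the third step is the Cauchy--Schwarz inequality on $(0,b)$ and on $(b,\infty)$, and the last step holds because the two tails sum to at most $\delta$. Hence $z^2\ge x$, and $\sqrt K-1\ge z\ge\sqrt x$.

\emph{A bound for large $x$.} We have $e^{-b}=\Pr[\chi_2^2>2b]\le2\Pr[\chi_1^2>b]\le2\Pr[\chi_k^2>b]\le2\delta$. So $b\ge kx/2$. Markov's inequality gives $\Pr[\chi_k^2<2k]\ge1/2$, so $a<2k$. Rescaling the density shows that $\Pr[\chi_k^2<\lambda t]\ge\lambda^{k/2}\Pr[\chi_k^2<t]$ for $\lambda\in(0,1]$. Thus $\delta\ge\frac12(\frac{a}{2k})^{k/2}$, which gives $a\le8ke^{-2x}$. Together these bounds give $\sqrt K\ge\psi/4$.

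If $e^x\le8$, the first bound gives $\sqrt K-1\ge\psi/8$. Otherwise $\psi>8$, and the second bound gives $\sqrt K-1\ge\psi/4-1\ge\psi/8$.
\end{proof}

\subsection{Main Result}\label{sec:lower:main}

The next theorem applies to every polynomial method, whether or not a Transformer computes it.

\begin{theorem}\label{thm:poly_lower}
Fix integers $k,m\ge1$ and $\epsilon,\delta\in(0,1)$. There is $d_0$ such that the following hold for all $d\ge d_0$ and every design $X\in\R^{n\times d}$ of rank $k$.
\begin{enumerate}
\item If $\delta<1/4$ and $\epsilon<E_m(K_{k,4\delta})$, then no polynomial map of degree at most $2m$ $(\epsilon,\delta)$-solves $X$.
\item If $\epsilon<E_m(K_{k,\delta})$, then no odd polynomial map of degree at most $2m$ with values in the row space of $X$ $(\epsilon,\delta)$-solves $X$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $d\ge k+2$, and suppose that a map $v$ of the stated kind $(\epsilon,\delta)$-solves $X$. Set $\delta':=4\delta$ in Part 1 and $\delta':=\delta$ in Part 2. Write
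\begin{align*}
\theta^*=\sqrt B\,\omega+\sqrt{1-B}\,\zeta,
\end{align*}
where $\omega$ and $\zeta$ are uniform on the unit spheres of the row space and the kernel of $X$, the variable $B$ has law $\mathrm{Beta}(\frac k2,\frac{d-k}2)$, and the three are independent.

Let $e(\theta):=1-\langle v(X\theta),\theta\rangle/\alpha$ be the signed relative error, and let $v_{\rm odd}(y):=(v(y)-v(-y))/2$. Since $X\zeta=0$, averaging first over $\sigma'$ and then over $\sigma$ gives
\begin{align}\label{eq:average}
\frac14\sum_{\sigma,\sigma'\in\{-1,1\}}e\big(\sigma\sqrt B\,\omega+\sigma'\sqrt{1-B}\,\zeta\big)
=1-\frac{\sqrt B}{\alpha}\big\langle v_{\rm odd}(\sqrt B\,X\omega),\omega\big\rangle=:p_\omega(B).
\end{align}
The map $v_{\rm odd}$ has only monomials of odd degree, and this degree is at most $2m-1$. So for each $\omega$, the function $p_\omega$ is a polynomial of degree at most $m$ with $p_\omega(0)=1$.

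Each of the four points in Eq.~\eqref{eq:average} is uniform on the sphere. In Part 1, a union bound therefore gives $\Pr[|p_\omega(B)|>\epsilon]\le4\delta$. In Part 2, we have $e(\theta^*)=p_\omega(B)$, so this probability is at most $\delta$. In both cases, some fixed $\omega$ satisfies $\Pr_B[|p_\omega(B)|\le\epsilon]\ge1-\delta'$.

The density of $\log B$ at $z<0$ is proportional to $e^{kz/2}(1-e^z)^{(d-k)/2-1}$, which is log-concave because $d\ge k+2$. Lemma~\ref{lem:one_dim} and the scale invariance of $\K_{\delta'}$ give
\begin{align}\label{eq:finite_d}
\epsilon\ge E_m(\K_{\delta'}(B))=E_m(\K_{\delta'}(d\cdot B)).
\end{align}
The right side depends only on $k,m,\delta'$ and $d$. As $d\to\infty$, the variable $d\cdot B$ converges in distribution to $\chi_k^2$. By Lemma~\ref{lem:compact} and Fact~\ref{fac:cheb}, the lower limit of the right side is at least $E_m(K_{k,\delta'})>\epsilon$. So Eq.~\eqref{eq:finite_d} fails for all large $d$.
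\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
For Parts 1 and 2, write $\beta:=\beta(r,\delta)$. Since $\delta\le1/16$, we have $\log(2/\delta)\le\frac54\log(1/\delta)$ and $\log(1/(4\delta))\ge\frac12\log(1/\delta)$. Hence
\begin{align}\label{eq:beta}
\beta(r,\delta/2)\ge\beta/3,\qquad\beta(r,4\delta)\le4\sqrt2\,\beta.
\end{align}

\emph{Upper bounds.} Let $\sr(X)\ge r$ and $m:=\lceil18N\rceil$. Then
\begin{align*}
E_m(\kappa_\delta(X))\le2(1+\beta/9)^{-m}\le2(1+\beta)^{-m/9}\le2\epsilon^2\le\epsilon,
\end{align*}
where the first step uses Part 3 of Theorem~\ref{thm:main} and Eq.~\eqref{eq:beta}, the second step is Bernoulli's inequality, the third step uses the definition of $N$, and the last step uses $\epsilon\le1/2$. So $T^*\le m$.

For the prefix mask, take a $\delta$-window $[a,b]$ of $\|y\|_2^2$ with ratio $\kappa_\delta(X)$, and let $T:=\lceil\log_2(2m^2+1)\rceil$. On this window, Lemma~\ref{lem:prefix} and Part 2 of Fact~\ref{fac:cheb} give
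\begin{align*}
\err(\TF)\le(1-1/\kappa_\delta(X))^{2m^2}\le E_m(\kappa_\delta(X))\le\epsilon.
\end{align*}
So $T^*_{\rm pre}=O(\log(2+N))$.

\emph{Lower bounds.} The design $X=[\,I_r\ \ \mathbf{0}_{r\times(d-r)}\,]$ has rank and stable rank $r$. Suppose that, for some $m\ge1$ and every $d$, a polynomial map of degree at most $2m$ $(\epsilon,\delta)$-solves it. Then
\begin{align*}
\epsilon\ge E_m(K_{r,4\delta})\ge(1+16\beta(r,4\delta))^{-m}\ge(1+91\beta)^{-m}\ge(1+\beta)^{-91m},
\end{align*}
where the first step is Part 1 of Theorem~\ref{thm:poly_lower}, the second step uses Fact~\ref{fac:cheb} and Lemma~\ref{lem:chi_lower}, the third step uses Eq.~\eqref{eq:beta}, and the last step is Bernoulli's inequality. So $m\ge N/91$. By Lemma~\ref{lem:degree}, this applies with $m=T^*$ and with $m=(3^{T^*_{\rm pre}}+1)/2$. Both loop counts are at least $1$, so Parts 1 and 2 follow.

\emph{Exact optimum.} Theorem~\ref{thm:main} attains the error $E_T(K_{1,\delta})$ on every design with rotation-invariant weights. By Lemma~\ref{lem:degree} and Part 2 of Theorem~\ref{thm:poly_lower} with $k=1$ and $m=T$, no smaller error is possible. This proves Part 3.
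\end{proof}

Gradient descent, momentum, Chebyshev iteration and Newton's method for least squares all give outputs linear in $y$ when their parameters are chosen from $X$. For such methods, more depth does not help.

\begin{corollary}[Methods linear in the labels]\label{cor:linear}
Let $k\ge1$ and $0<\epsilon<1/(15\sqrt k)$. For all large $d$, no linear map $(\epsilon,1/16)$-solves any design of rank $k$ in dimension $d$.
\end{corollary}
\begin{proof}
Fact~\ref{fac:cheb} and Lemma~\ref{lem:chi_lower} give $E_1(K_{k,1/4})\ge(1+16\sqrt{k/\log4})^{-1}\ge1/(15\sqrt k)$. Apply Part 1 of Theorem~\ref{thm:poly_lower} with $m=1$.
\end{proof}

\begin{remark}[Invertible designs]
Our hard designs are singular. This is unavoidable when the weights are arbitrary functions of $X$, since they could otherwise contain $(X^\top X)^{-1}$. The lower bounds do extend to invertible designs if the parameters stay bounded.

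To see this, fix $T$ and $n\ge d$. Let $X_\tau\in\R^{n\times d}$ be diagonal, with $r$ diagonal entries equal to $1$ and $d-r$ equal to $\tau\in[0,1]$. Then $\sr(X_\tau)\ge r$, and $X_\tau$ has rank $d$ for $\tau>0$. Suppose that $T$ loops $(\epsilon,\delta)$-solve each $X_\tau$ with $\tau>0$, using parameters that stay bounded as $\tau\to0$. Along a subsequence the parameters converge, so the error converges for every $\theta^*$. By Fatou's lemma, the limiting parameters $(\epsilon,\delta)$-solve the rank-$r$ design $X_0$, and Lemma~\ref{lem:degree} and Theorem~\ref{thm:poly_lower} apply. The step size of~\cite{cll25}, the Chebyshev steps of $[\lambda_{\min},\lambda_{\max}]$ and our explicit steps are all bounded in this sense.
\end{remark}

\section{NUMERICAL COMPARISON}\label{sec:numerical}

This section evaluates the proved bounds to show the size of the constants. We report no simulations.

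\paragraph{Arbitrary designs.}
A standard normal variable satisfies $\Pr[0.109\le|g_1|\le2.5]>0.9$. Hence $\sqrt{K_{1,0.1}}<23$ and $\rho(K_{1,0.1})<11/12$. This gives the bound $2|\alpha|(11/12)^T$ quoted in the introduction.

\paragraph{Gaussian designs.}
The experiments in~\cite{cll25} use Gaussian examples with $d=4$. Table~\ref{tab:numbers} lists the contraction per loop of three bounds. The first two are evaluated at the average condition numbers reported there. They deteriorate as $d$ grows, and they are vacuous once $d>n$. Ours holds with probability $0.9$ and is the same in every dimension.

\begin{table}[!ht]
\centering
\caption{Contraction per loop, rounded to two decimals. In the last row, $K$ is the ratio of the $95\%$ and $5\%$ quantiles of $\chi_n^2$. The last two bounds carry a leading factor of at most $2$.}
\label{tab:numbers}
\begin{tabular}{l|c|c|c|c}
\hline
\textbf{Number of examples $n$} & $16$ & $32$ & $64$ & $128$\\
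\hline
Average $\kappa$ reported in~\cite{cll25}, $d=4$ & $4.57$ & $3.13$ & $2.07$ & $1.62$\\
\hline
Gradient descent, $e^{-1/(2\kappa)}$, $d=4$ & $0.90$ & $0.85$ & $0.79$ & $0.73$\\
Chebyshev iteration, $\rho(\kappa)$, $d=4$ & $0.36$ & $0.28$ & $0.18$ & $0.12$\\
This paper, $\rho(K)$, every $d$ & $0.29$ & $0.21$ & $0.15$ & $0.10$\\
\hline
\end{tabular}
\end{table}

\section{CONCLUSION}\label{sec:conclusion}

Linear looped Transformers solve in-context vector generation at a rate that does not depend on the condition number, the dimension or the number of examples. We determined the optimal number of loops as a function of the accuracy, the confidence and the stable rank, for both the original mask and the prefix mask. For rotation-invariant weights under the original mask, we determined the optimal error exactly. As in~\cite{cll25}, our results concern noiseless labels and explicitly constructed weights. It remains open whether training finds these weights, and whether weights that are not rotation-invariant can improve on $E_T(K_{1,\delta})$. By Theorem~\ref{thm:poly_lower}, they can gain at most a factor of $4$ in the failure probability.

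\begin{thebibliography}{GSR+24b}

\bibitem[ACDS23]{acds23}
K.~Ahn, X.~Cheng, H.~Daneshmand, and S.~Sra.
Transformers learn to implement preconditioned gradient descent for in-context learning.
In \emph{NeurIPS}, 2023.

\bibitem[ASA+23]{asa23}
E.~Aky\"urek, D.~Schuurmans, J.~Andreas, T.~Ma, and D.~Zhou.
What learning algorithm is in-context learning? Investigations with linear models.
In \emph{ICLR}, 2023.

\bibitem[BMR+20]{bmr20}
T.~Brown, B.~Mann, N.~Ryder, et al.
Language models are few-shot learners.
In \emph{NeurIPS}, 2020.

\bibitem[Boj93]{b93}
B.~Bojanov.
Elementary proof of the Remez inequality.
\emph{American Mathematical Monthly}, 100(5):483--485, 1993.

\bibitem[CC26]{cc26}
Y.~Cai and Y.~Cao.
Transformers with CoT discover heavy-ball acceleration through training.
arXiv:2610.31089, 2026.

\bibitem[CCXD26]{ccxd26}
X.~Chen, H.~Chen, Y.~Xia, and Y.~Dong.
Loop connections: Improving in-context learning with layer-wise memory.
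arXiv:2612.48093, 2026.

\bibitem[CLL+25]{cll25}
B.~Chen, X.~Li, Y.~Liang, Z.~Shi, and Z.~Song.
Bypassing the exponential dependency: Looped Transformers efficiently learn in-context by multi-step gradient descent.
In \emph{AISTATS}, 2025. arXiv:2410.11268.

\bibitem[DGV+19]{dgv19}
M.~Dehghani, S.~Gouws, O.~Vinyals, J.~Uszkoreit, and {\L}.~Kaiser.
Universal Transformers.
In \emph{ICLR}, 2019.

\bibitem[FCJS24]{fcjs24}
D.~Fu, T.-Q.~Chen, R.~Jia, and V.~Sharan.
Transformers learn to achieve second-order convergence rates for in-context linear regression.
In \emph{NeurIPS}, 2024. arXiv:2310.17086.

\bibitem[GSR+24a]{gsr24a}
K.~Gatmiry, N.~Saunshi, S.~J.~Reddi, S.~Jegelka, and S.~Kumar.
Can looped Transformers learn to implement multi-step gradient descent for in-context learning?
In \emph{ICML}, 2024. arXiv:2410.08292.

\bibitem[GSR+24b]{gsr24b}
K.~Gatmiry, N.~Saunshi, S.~J.~Reddi, S.~Jegelka, and S.~Kumar.
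On the role of depth and looping for in-context learning with task diversity.
arXiv:2410.21698, 2024.

\bibitem[GTLV22]{gtlv22}
S.~Garg, D.~Tsipras, P.~Liang, and G.~Valiant.
What can Transformers learn in-context? A case study of simple function classes.
In \emph{NeurIPS}, 2022.

\bibitem[GYW+24]{gyw24}
A.~Giannou, L.~Yang, T.~Wang, D.~Papailiopoulos, and J.~D.~Lee.
How well can Transformers emulate in-context Newton's method?
arXiv:2403.03183, 2024.

\bibitem[Kru67]{k67}
R.~G.~Krutchkoff.
Classical and inverse regression methods of calibration.
\emph{Technometrics}, 9(3):425--439, 1967.

\bibitem[KS93]{ks93}
S.~Kwapie\'n and J.~Sawa.
On some conjecture concerning Gaussian measures of dilatations of convex symmetric sets.
\emph{Studia Mathematica}, 105(2):173--187, 1993.

\bibitem[Li91]{l91}
K.-C.~Li.
Sliced inverse regression for dimension reduction.
\emph{Journal of the American Statistical Association}, 86(414):316--327, 1991.

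\bibitem[Li26]{li26}
Y.~Li.
Looped Transformers: From parameter efficiency to inference-time scaling.
arXiv:2612.21644, 2026.

\bibitem[LO99]{lo99}
R.~Lata{\l}a and K.~Oleszkiewicz.
Gaussian measures of dilatations of convex symmetric sets.
\emph{Annals of Probability}, 27(4):1922--1938, 1999.

\bibitem[PS20]{ps20}
F.~Pedregosa and D.~Scieur.
Acceleration through spectral density estimation.
In \emph{ICML}, 2020.

\bibitem[VNR+23]{vnr23}
J.~von Oswald, E.~Niklasson, E.~Randazzo, J.~Sacramento, A.~Mordvintsev, A.~Zhmoginov, and M.~Vladymyrov.
Transformers learn in-context by gradient descent.
In \emph{ICML}, 2023.

\bibitem[VSP+17]{vsp17}
A.~Vaswani, N.~Shazeer, N.~Parmar, et al.
Attention is all you need.
In \emph{NeurIPS}, 2017.

\bibitem[VVSG24]{vvsg24}
M.~Vladymyrov, J.~von Oswald, M.~Sandler, and R.~Ge.
Linear Transformers are versatile in-context learners.
In \emph{NeurIPS}, 2024. arXiv:2402.14180.

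\bibitem[YLNP24]{ylnp24}
L.~Yang, K.~Lee, R.~Nowak, and D.~Papailiopoulos.
Looped Transformers are better at learning learning algorithms.
In \emph{ICLR}, 2024. arXiv:2311.12424.

\bibitem[You53]{y53}
D.~Young.
On Richardson's method for solving linear systems with positive definite matrices.
\emph{Journal of Mathematics and Physics}, 32:243--255, 1953.

\end{thebibliography}

\end{document}
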